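# Constraint-Aware Combinatorial Bandits: Short Proofs of the Regret and Violation Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study `C2MAB-V`, the algorithm of Dai, Li, Liu, Yu and Lui for combinatorial bandits with non-linear rewards, partial feedback and a long-term cost constraint. We give short, complete proofs of its regret and violation theorems, citing only the Hoeffding–Azuma inequality. For the regret, one counting argument handles partial observation and the sum of confidence radii together. It also improves the factor $1/p^*$ to $1/\sqrt{p^*}$, where $p^*$ is the least probability of observing an action in full. For the violation, we compare each cost sample directly with the running mean that predicted it. These prediction errors are orthogonal, so we can drop one of the two martingales of the earlier analysis, along with its confidence event for the costs of all arms. Both bounds imply the published ones, constants included.**

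## I. Introduction

In a stochastic multi-armed bandit, an agent learns about $L$ arms by playing them over $T$ rounds [3]. In a combinatorial multi-armed bandit (CMAB), it plays up to $K$ arms at once, earns a possibly non-linear function of their outcomes, and may see only some of those outcomes [4]. Network applications also attach a random cost to each arm and ask that the average cost stay below a budget. A policy is then judged by its *regret* and by its *violation* of the budget.

Dai et al. [1] designed `C2MAB-V` for this problem. In each round it solves an optimistic continuous relaxation and rounds the solution to an action. Put

$$\ell=\ln\frac{2\pi^2LT^3}{3\delta}.$$

In the notation of Section III, their main theorem [1, Theorem 1] is the regret bound

$$R^\alpha(T)\le \frac{2B}{p^*}\sqrt{2KLT\ell}+f_{\max}(L+\delta T).\tag{1}$$

Its companion [1, Theorem 2] states that, with probability at least $1-\delta$,

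$$V(T)\le 2\sqrt{2KL\ell/T}+KL/T.\tag{2}$$

We first simplify the regret analysis. Optimism reduces the regret to a sum of confidence widths, and bounding that sum is the step that [1] calls the main challenge and omits. We count the plays whose width exceeds a level $u$. There are at most $KT$ of them, and in expectation at most $2L\ell/(p^*u^2)$. Integrating over $u$ finishes the proof.

Second, we simplify the violation analysis. The earlier argument goes from realized costs to true means, then to estimates, and then to the fractional solution. We skip the true means. The total prediction error on an arm is a linear form in its samples, and orthogonality gives the norm of that form exactly.

In summary, our contributions are the following. (1) We give a short proof of Eq. (1), with $\sqrt{p^*}$ in place of $p^*$. (2) We give a short proof of Eq. (2), without the term $KL/T$. (3) We make the implicit conventions of [1] explicit and show that Eq. (1) fails without them.

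## II. Related Work

Table I compares our proofs with the shortest route to Eqs. (1) and (2) that we know from the literature. The closest works are [1], which sketches both proofs, and its precursor [2], which treats three particular reward functions.

**TABLE I: Comparison of the analyses.**

| Step | Earlier route | This paper |
|---|---|---|
| Optimism and rounding | Chain of inequalities in [1] | Same chain |
| Partial feedback and sum of widths | Pass to observed arms, sum arm by arm, apply Cauchy–Schwarz | One count, integrated |
| Resulting factor in the regret | $1/p^*$ | $1/\sqrt{p^*}$ |
| Terms in the violation | Three | Two |
| Martingales in the violation | Two | One |
| Cost confidence event for all arms in the violation | Needed | Not needed |

For unconstrained CMAB, Chen et al. [4] and Wang and Chen [5] handle partial observation by bounding how far the number of observations can lag behind the number of plays. Li et al. [6] and Liu et al. [7] instead exchange plays for observations inside an expectation. Following that exchange with the textbook summation of widths [8] gives the earlier route in Table I.

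We apply the same exchange to a count. Counting widths above a level is an idea used by Russo and Van Roy [9]. An integral over levels, with a count of order $\ln T/(p^*u^2)$, also appears in [4] under sup-norm smoothness. We therefore claim neither the counting device nor the square-root dependence as new in itself.

For constrained bandits, optimistic relaxations were developed by Agrawal and Devanur [10] and combined with randomized rounding by Sankararaman and Slivkins [11]. The three-term decomposition through the true means is common to [11], [2] and [1]. We replace it using the classical orthogonality of Helmert contrasts, known in regression as recursive residuals [12]. We have not seen this fact used to bound constraint violation before.

## III. Model and Preliminaries

We use the model of [1]. The actions form a family $\mathcal F$ of subsets of $[L]=\{1,\dots,L\}$, and $K=\max_{S\in\mathcal F}|S|$. The pairs $(\boldsymbol w_t,\boldsymbol c_t)\in\{0,1\}^L\times[0,1]^L$ of weights and costs, $t=0,1,\dots$, are i.i.d. with unknown means $(w,c)$. Coordinates within a round may be dependent. The agent chooses $S_t\in\mathcal F$ before the outcomes of round $t$ are drawn.

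### A. Reward and Cost Functions

The expected reward $f(S,w)\ge0$ is non-decreasing in $w\in[0,1]^L$ and is $B$-Lipschitz:

$$|f(S,w)-f(S,w')|\le B\sum_{i\in S}|w_i-w_i'|.$$

We write $f_{\max}=\max_{S\in\mathcal F}f(S,w)$. The cost of round $t$ is $\sum_{i\in S_t}\boldsymbol c_{t,i}$.

### B. Feedback Models

The costs of all played arms are observed. Semi-bandit feedback reveals all their weights, while cascading feedback reveals weights in order until a stopping rule applies. Let $p^*>0$ be the minimum, over rounds and actions, of the probability that all weights of the action are revealed. Thus, given the past and $S_t$, each $i\in S_t$ is observed with probability at least $p^*$.

Observation is *unbiased*: given the past and $S_t$, whether arm $i$ is observed is independent of $\boldsymbol w_{t,i}$. This holds for every semi-bandit instance and for cascades with independent weights. It is explicit in [5], [7] and implicit in [1, Lemma 1]. Section V-C shows that it cannot be omitted.

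### C. Long-term Constraints and Performance Measures

Let $S^*$ maximize $f(S,w)$ over the actions with $\sum_{i\in S}c_i\le b$. For $\alpha\in(0,1]$, define

$$R^\alpha(T)=\mathbb E\sum_{t=1}^T\big(\alpha f(S^*,w)-f(S_t,w)\big),\qquad V(T)=\Big[\frac1T\sum_{t=1}^T\sum_{i\in S_t}\boldsymbol c_{t,i}-b\Big]_+ .$$

## IV. Algorithm Design

This section restates the algorithm of [1].

### A. Relaxation and Rounding (RR)

Let $\mathbb I_S$ be the indicator vector of $S$, and let $\mathcal P(\mathcal F)=\operatorname{conv}\{\mathbb I_S:S\in\mathcal F\}$. For parameters $w',c'\in[0,1]^L$, the relaxed problem is

$$\max\{F(x,w'):x\in\mathcal P(\mathcal F),\ c'\cdot x\le b\}.\tag{3}$$

**Definition 1** (Nice RR pair [1]). *A relaxation $F$ and a rounding procedure $\sigma$ form a nice RR pair with ratio $\alpha$ if:*

1. *an $\alpha$-approximate solution of Eq. (3) can be computed in polynomial time;*
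2. *$\sigma(x)$ returns in polynomial time a random $S\in\mathcal F$ with $\mathbb E\,\mathbb I_S=x$;*
3. *$F(\mathbb I_S,w')=f(S,w')$ for all $S\in\mathcal F$;*
4. *$\mathbb E_{S\sim\sigma(x)}F(\mathbb I_S,w')\ge F(x,w')$.*

### B. C2MAB-V for Online Learning

**Algorithm 1** (`C2MAB-V`). Start with the samples $\boldsymbol w_{0,i},\boldsymbol c_{0,i}$ of each arm $i$. In round $t=1,\dots,T$:

1. Let $T_{w,t,i},T_{c,t,i}\in[t]$ count the weight and cost samples of arm $i$ so far, and let $\hat w_{t,i},\hat c_{t,i}$ be their averages.
2. With $\ell_t=\ln\frac{2\pi^2Kt^3}{3\delta}$, set $\rho_{w,t,i}=\sqrt{\ell_t/(2T_{w,t,i})}$ and $\rho_{c,t,i}=\sqrt{\ell_t/(2T_{c,t,i})}$.
3. Set $\bar w_{t,i}=\min\{\hat w_{t,i}+\rho_{w,t,i},1\}$ and $\underline c_{t,i}=\max\{\hat c_{t,i}-\rho_{c,t,i},0\}$.
4. Compute an $\alpha$-approximate solution $x_t$ of Eq. (3) with parameters $\bar w_t,\underline c_t$.
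5. Play $S_t\sim\sigma(x_t)$ and record the feedback.

**Remark 1.** The pseudocode of [1] allows tuning multipliers on the radii. Its analysis sets them to $1$, and so do we. It does not say what happens when Eq. (3) is infeasible; in that case we allow any action $S_t$ and put $x_t=\mathbb I_{S_t}$. Note that $\ell_t\le\ell$. Our proofs also apply if $K$ is replaced by $L$ in $\ell_t$.

## V. Theoretical Analysis

Let $\mathcal H_t$ be the history up to and including the computation of $x_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. We cite one result.

**Fact** (Hoeffding–Azuma; see [13, Lemma A.7]). *Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal G_j)$, with $Z_j$ in a fixed interval of length $|a_j|$. For $z>0$,*

$$\Pr\Big\{\sum_{j=1}^n\big(Z_j-\mathbb E[Z_j\mid\mathcal G_{j-1}]\big)>\|a\|_2\sqrt{z/2}\Big\}\le e^{-z}.\tag{4}$$

We begin with the usual tail estimate for a confidence bound (cf. [3]).

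**Lemma 1.** *The successive weight samples of a fixed arm $i$, continued by fresh draws after round $T$, are i.i.d. with mean $w_i$. Likewise, its cost samples are i.i.d. with mean $c_i$. Each of the events*

$$\hat w_{t,i}-w_i>\rho_{w,t,i},\qquad w_i-\hat w_{t,i}>\rho_{w,t,i},\qquad \hat c_{t,i}-c_i>\rho_{c,t,i}$$

*has probability at most $te^{-\ell_t}$, and $\sum_t te^{-\ell_t}\le\delta/(4K)$.*

*Proof.* By unbiasedness, $\boldsymbol w_{t,i}$ is independent of the triple consisting of $\mathcal H_t$, $S_t$ and the indicator that $i$ is observed. This triple determines the earlier samples and whether round $t$ supplies the $n$-th one. So, whenever it is taken, the $n$-th sample has the law of $\boldsymbol w_{0,i}$ given its predecessors. The same reasoning applies to costs. Now apply Eq. (4) for each of the $t$ possible sample sizes, and use $\sum_t t^{-2}\le\pi^2/6$. □

### A. Regret Analysis

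The idea is that an arm with a wide confidence interval cannot be played often, since each play adds a sample with probability at least $p^*$.

**Theorem 1.** *Let $\delta\in(0,1)$, let $f$ be monotone and $B$-Lipschitz, and let $(F,\sigma)$ be a nice RR pair with ratio $\alpha$. Then `C2MAB-V` satisfies*

$$R^\alpha(T)\le 2B\sqrt{\frac{2KLT\ell}{p^*}}+f_{\max}\frac{\delta L}{K}.\tag{5}$$

*Since $p^*\le1$ and $\delta/K\le1$, this implies Eq. (1).*

*Proof.* Call round $t$ *good* if none of its $3L$ events in Lemma 1 occurs. This is determined by $\mathcal H_t$. The expected number of other rounds is at most $\delta L/K$, and each contributes at most $f_{\max}$ to the regret.

Define the width $d_{t,i}=\sqrt{2\ell/T_{w,t,i}}\ge2\rho_{w,t,i}$. In a good round, $w\le\bar w_t\le w+d_t$ and $\underline c_t\le c$ coordinatewise. Hence $\mathbb I_{S^*}$ is feasible in step 4, and, as in [1],

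$$\begin{aligned}\alpha f(S^*,w)&\le\alpha F(\mathbb I_{S^*},\bar w_t)\le F(x_t,\bar w_t)\le\mathbb E_t f(S_t,\bar w_t)\\&\le\mathbb E_t\Big[f(S_t,w)+B\sum_{i\in S_t}d_{t,i}\Big].\end{aligned}\tag{6}$$

The four inequalities use, in order, monotonicity with condition 3, condition 1, conditions 3 and 4, and the Lipschitz bound. The good rounds therefore contribute at most $B\,\mathbb E\sum_{t=1}^T\sum_{i\in S_t}d_{t,i}$.

For $u>0$, let $M(u)\le KT$ be the number of pairs $(t,i)$ with $i\in S_t$ and $d_{t,i}>u$. Such a pair has $T_{w,t,i}<2\ell/u^2$. Counters start at $1$ and rise with every observation, so at most $2L\ell/u^2$ of these pairs are observed. Whether $(t,i)$ is counted is determined by $(\mathcal H_t,S_t)$, and given this information a counted pair is observed with probability at least $p^*$. Thus $p^*\,\mathbb EM(u)\le2L\ell/u^2$, and

$$\mathbb E\sum_{t=1}^T\sum_{i\in S_t}d_{t,i}=\int_0^\infty\mathbb EM(u)\,du\le\int_0^\infty\min\Big\{KT,\frac{2L\ell}{p^*u^2}\Big\}\,du=2\sqrt{\frac{2KLT\ell}{p^*}}.\tag{7}$$

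Adding the two contributions gives Eq. (5). □

### B. Violation Analysis

When an arm is played, the algorithm budgets at least its running mean minus a radius, and then pays the next sample. The following lemma bounds the total shortfall on one arm. Put $r=\sqrt{\ell/2}$.

**Lemma 2.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$, and let $\bar X_n$ be the average of the first $n$. For each $N\ge1$, with probability at least $1-e^{-\ell}$,*

$$\sum_{n=1}^N\Big(X_{n+1}-\bar X_n+\frac r{\sqrt n}\Big)\le3r\sqrt N.\tag{8}$$

*Proof.* Write $X=(X_1,\dots,X_{N+1})$. Then $X_{n+1}-\bar X_n=h_n\cdot X$, where $h_n=e_{n+1}-(e_1+\dots+e_n)/n$ in the standard basis. The entries of each $h_m$ sum to zero, and for $n>m$ the vector $h_n$ is constant on the support of $h_m$. So the $h_n$ are orthogonal.

Let $a=\sum_{n\le N}h_n$. Using $\sum_{n\le N}1/n\le\sum_{n\le N}n^{-1/2}\le2\sqrt N-1$, we get

$$\|a\|_2^2=\sum_{n=1}^N\Big(1+\frac1n\Big)\le(\sqrt N+1)^2.$$

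Since $\mathbb E[a\cdot X]=0$, Eq. (4) with $Z_j=a_jX_j$ gives $a\cdot X\le r(\sqrt N+1)$ with probability at least $1-e^{-\ell}$. The terms $r/\sqrt n$ add at most $r(2\sqrt N-1)$. □

**Theorem 2.** *Let $\delta\in(0,1)$ and let $(F,\sigma)$ be a nice RR pair. With probability at least $1-\delta$, `C2MAB-V` satisfies*

$$V(T)\le2\sqrt{2KL\ell/T}.\tag{9}$$

*In particular, Eq. (2) holds.*

*Proof.* Apply Lemma 1 to the at most $K$ arms of $S^*$. Except with probability $\delta/4$, the point $\mathbb I_{S^*}$ is feasible in every round, so step 4 always returns an $x_t$ with $\underline c_t\cdot x_t\le b$. In that case,

$$\sum_{t=1}^T\sum_{i\in S_t}\boldsymbol c_{t,i}-bT\le\underbrace{\sum_{i=1}^L\ \sum_{t:\,i\in S_t}(\boldsymbol c_{t,i}-\underline c_{t,i})}_{\text{prediction term}}+\underbrace{\sum_{t=1}^T\underline c_t\cdot(\mathbb I_{S_t}-x_t)}_{\text{rounding term}}.\tag{10}$$

*Prediction term.* Except with probability $LTe^{-\ell}$, Eq. (8) holds for the cost samples of every arm and every $N\le T$. Suppose arm $i$ has cost samples $X_1,X_2,\dots$ and is played $N_i$ times. At its $n$-th play, $\boldsymbol c_{t,i}=X_{n+1}$ and $\underline c_{t,i}\ge\bar X_n-r/\sqrt n$. The prediction term is therefore at most $3r\sum_i\sqrt{N_i}\le3r\sqrt{KLT}$, by Cauchy–Schwarz and $\sum_iN_i\le KT$.

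*Rounding term.* The variable $\underline c_t\cdot\mathbb I_{S_t}$ lies in $[0,K]$, and by condition 2 its mean given $\mathcal H_t$ is $\underline c_t\cdot x_t$. By Eq. (4), the rounding term is at most $rK\sqrt T\le r\sqrt{KLT}$, except with probability $e^{-\ell}$.

The two bounds add up to $4r\sqrt{KLT}=2\sqrt{2KLT\ell}$. The total failure probability is at most $\delta/4+(LT+1)e^{-\ell}\le\delta/4+3\delta/\pi^2<\delta$. Dividing by $T$ gives Eq. (9). □

### C. Discussions

The proofs are now complete. The remarks below concern their relation to [1].

*Constants.* The three estimates in the violation sketch of [1] add up to

$$2\sqrt{2KL\ell/T}+2K\sqrt{2\ln(8/\delta)/T}.$$

This exceeds the right side of Eq. (2) once $8T\ln(8/\delta)>L^2$, so the sketch does not by itself give the stated constant. Theorem 2 does.

Similarly, with $K$ inside the logarithm, the direct union bound for [1, Lemma 1] gives failure probability $\delta L/(2K)$ rather than $\delta/2$. Our proofs do not use that lemma and hold for the radius as printed.

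*Conventions.* We made three conventions of [1] explicit. Eq. (1) is false if any of them is simply dropped. In the examples, costs are zero, $\alpha=1$ and $\delta=1/T$.

- **Non-negative rewards.** Subtracting a large constant from $f$ and $F$ leaves the regret unchanged and makes the right side of Eq. (1) arbitrarily negative.

- **Unbiased observation.** Take linear rewards, actions $(1,2)$ and $(1,3)$, and a cascade that stops at the first $0$. Let $\boldsymbol w_{t,1}$ have mean $1/3$, with $\boldsymbol w_{t,2}=1-\boldsymbol w_{t,1}$ and $\boldsymbol w_{t,3}=\boldsymbol w_{t,1}$. After initialization, arm 2 is only ever seen as $0$ and arm 3 as $1$. Hence $\bar w_{t,3}=1$ always, while $\bar w_{t,2}<1$ once $T_{w,t,2}>2\ell$. The optimal action $(1,2)$ is played at most $6\ell$ times in expectation, so the regret is at least $(T-6\ell)/3$, although $p^*=1/3$.

- **Unscaled radii.** Take two singleton actions with $f(\{1\},w)=w_1$, $f(\{2\},w)=w_2/4$ and $w=(1/2,1)$, and multiply the radii by $0.1$. Let $m=\lfloor0.08\ell\rfloor+1$. With probability $2^{-m}$, the first $m$ samples of arm 1 are $0$. Its upper bound at sample size $m$ then stays below $1/4$, so it is played fewer than $m$ times. The regret is at least $2^{-m}(T-m)/4=\Omega(T^{3/4})$.

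## VI. Applications for C2MAB-V

Dai et al. [1] consider three applications:

- mobile crowdsensing, with reward $\sum_{i\in S}w_i$ and semi-bandit feedback;
- network routing, with reward $\prod_{i\in S}w_i$ and a cascade that stops at the first $0$;
- multi-LLM selection, with reward $1-\prod_{i\in S}(1-w_i)$ and a cascade that stops at the first $1$.

They note that the triggering-modulated smoothness of [5] can remove $p^*$. The count in Theorem 1 gives this refinement directly.

**Corollary 1.** *In each of these applications, with independent weights in the cascades and any nice RR pair, $R^\alpha(T)\le2\sqrt{2KLT\ell}+\delta L$. Moreover, Eq. (9) holds with probability at least $1-\delta$.*

*Proof.* The violation bound is Theorem 2. Crowdsensing is Theorem 1 with $B=p^*=1$ and $f_{\max}\le K$.

For routing, number the arms of an action in cascade order. As in [5, Lemma 1], for $\bar w\ge w$,

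$$\prod_j\bar w_j-\prod_jw_j=\sum_j\Big(\prod_{k<j}w_k\Big)(\bar w_j-w_j)\prod_{k>j}\bar w_k.$$

In each summand, the first product is the probability that arm $j$ is observed, and the last is at most $1$. The same identity for $1-w$ and $1-\bar w$ handles multi-LLM selection. In both cases Eq. (6) holds with $B=1$ and the sum restricted to observed arms. Counting only observed pairs gives Eq. (7) with $p^*$ replaced by $1$, and $f_{\max}\le1$. □

At $\delta=1/T$, these estimates imply the regret and violation bounds in Corollaries 1–3 of [1].

## VII. Conclusion and Future Directions

The regret bound of `C2MAB-V` follows from optimism and one count of wide confidence intervals. Its violation bound follows from the orthogonality of prediction errors and one martingale for the rounding. The second argument uses the additivity of costs, and we leave open whether it has an equally direct analogue for non-linear cost functions.
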